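# THE EXACT CLASSES OF OBJECTIVE FUNCTIONS FOR CONSTRAINED ASYMPTOTICAL WELL BEHAVIOUR

Claude

*Autonomous unpublished manuscript*

Aussel and Chou proved that, for a weakly convex function on a Hilbert space, a linear error bound for the constrained sublevel sets forces feasible stationary sequences to be locally minimising. We determine all locally Lipschitz functions on a Banach space for which this implication holds on every closed constraint set, two auxiliary real variables being allowed. We also determine those for which it extends to infeasible stationary sequences. Two further equivalences hold in the same sense, for sequences approaching the constraint set in value as well as in distance. Weak convexity is exactly what allows a square-root error bound in place of the linear one, and convexity is exactly what allows the error bound to be dropped at the cost of countably many limit values. For functions in the first class we also give a necessary and sufficient condition for an individual problem to be well behaved.

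## 1. INTRODUCTION

We study the problem
$$m=\inf_{c\in C}f(c),$$
where $f$ is a locally Lipschitz function on a Banach space $X$, the set $C\subset X$ is closed and $m$ is finite. In the absence of compactness, the iterates of an algorithm may satisfy the constraints and the first order conditions with increasing accuracy and yet have no cluster point. The problem is well behaved if the values of $f$ along such stationary sequences can accumulate only in the closure of the set $\Lambda$ of local infimum values.

For unconstrained convex problems, Auslender and Crouzeix [1] and Auslender, Cominetti and Crouzeix [2] related the convergence of these values to error bounds for sublevel sets. Chou, Ng and Pang [6] treated smooth functions on convex sets, and Huang, Ng and Penot [14] nonconvex unconstrained problems. Arbitrary closed sets were considered by Aussel and Chou [3]. Their main result [3, Theorem 4.4] concerns weakly convex functions on Hilbert spaces and convex functions on Banach spaces. It shows that a linear error bound on $C$, denoted $\mathcal F_c$, controls the feasible stationary sequences, and that a stronger bound $\mathcal F_c^s$ controls all of them. However, $\mathcal F_c^s$ forces every point whose value lies outside $\overline\Lambda$ to be feasible (Remark 2.2.1), so the second assertion reduces to the first.

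Error bounds are now much better understood. Azé and Corvellec [4] identified the best linear constant between two levels with the infimum of the strong slope. Nonlinear versions are due to Corvellec and Motreanu [8] and to Bolte, Daniilidis, Ley and Mazet [5]. Applied to $f|_C$, the result of [4] extends the feasible case of [3, Theorem 4.4] to all functions whose Clarke subgradients are Fréchet subgradients. This is the strongest earlier form of that theorem known to us. Related work includes the passage from approximate models to nearby points of small slope by Drusvyatskiy, Ioffe and Lewis [12], and the necessary conditions for unbounded minimising sequences of Cuong and Kruger [9]. The slope of $f|_C$ alone does not control infeasible sequences: we shall see that $\mathcal F_c$ can fail to do so even for a smooth Lipschitz function.

Our purpose is to match each hypothesis on the sublevel sets with the largest possible class of objective functions. Theorem 4.2 gives the following correspondence for locally Lipschitz functions on any Banach space.

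| Objective function | Error bound | Conclusion |
|---|---|---|
| path regular | $\mathcal F_c$ | feasible stationary sequences are locally minimising |
| Lipschitz and uniformly path regular | $\mathcal F_c$ | all stationary sequences are locally minimising |
| $\rho$-weakly convex | square-root bound $\mathcal Q_\rho$ | tight stationary sequences are locally minimising |
| convex | none | tight stationary sequences have, in total, at most countably many limit values outside $\Lambda$ |

A sequence is tight if it approaches $C$ in value as well as in distance. For a uniformly continuous $f$, every stationary sequence is tight. Path regularity is strictly weaker than the coincidence of Clarke and Fréchet subgradients. In each line the condition on $f$ is also necessary, provided the conclusion is required for the functions $(x,s,u)\mapsto f(x)+as$, $a>0$, on closed subsets of $X\times\mathbb R^2$. We do not claim necessity without these auxiliary variables.

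Section 2 deals with sublevel sets and contains the countability argument. Section 3 introduces path regularity and its basic estimate. Section 4 proves the main theorem and then characterises the well behaved problems with a path regular objective function and an arbitrary closed constraint set (Theorem 4.5).

## 2. LOCAL INFIMUM VALUES AND SUBLEVEL SETS

In what follows $X$ is a real Banach space and $f:X\to\mathbb R$ is locally Lipschitz. A *problem* is a pair $(f,C)$ in which $C$ is nonempty and closed and $f$ is bounded below on $C$. We write $B_r(x)$ and $\overline B_r(x)$ for open and closed balls, and
$$B_r(U)=\{x:d(x,U)<r\},\qquad L(\nu)=\{x:f(x)\le\nu\},$$
with $d(x,\emptyset)=+\infty$. The Clarke subdifferential $\partial f(x)$ consists of the $x^*\in X^*$ majorised by
$$f^\circ(x;v)=\limsup_{z\to x,\ t\downarrow0}\frac{f(z+tv)-f(z)}t .$$

We use the following facts from [7, Chapter 2].

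- One has $f^\circ(x;v)=\max\{\langle x^*,v\rangle:x^*\in\partial f(x)\}$. If $f$ is $K$-Lipschitz near $x$, the elements of $\partial f(x)$ have norm at most $K$.
- If the subgradients of $f$ are uniformly bounded, then $f$ is Lipschitz (by Lebourg's mean value theorem).
- If $z$ locally minimises $f+\eta\|\cdot-z\|$ on a closed convex set $A$, then $d(0,\partial f(z)+N_A(z))\le\eta$, where $N_A$ is the normal cone of convex analysis.

We also use Ekeland's principle [13]: if $M$ is closed, $x\in M$, $t,r>0$ and $f(x)\le\inf_Mf+t$, then some $z\in M$ with $f(z)\le f(x)$ and $\|z-x\|\le r$ minimises $f+(t/r)\|\cdot-z\|$ on $M$.

The next two definitions come from [3].

**DEFINITION 2.1:** A real number $\lambda$ is a *local infimum value* of $(f,C)$ if, for some open set $U$ and some $\delta>0$,
$$\lambda=\inf_{U\cap C}f=\inf_{B_\delta(U)\cap C}f .$$
These values form the set $\Lambda$, which contains $m$.

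**DEFINITION 2.2:** The problem $(f,C)$ belongs to $\mathcal F_c$ if, for each compact interval $J$ disjoint from $\overline\Lambda$, there is $\mu>0$ such that
$$\mu\,d(x,L(\nu)\cap C)\le f(x)-\nu\tag{1}$$
whenever $x\in C$, $\nu<f(x)$ and $\nu,f(x)\in J$. It belongs to $\mathcal F_c^s$ if the same holds with $x\in X$ in place of $x\in C$.

REMARK 2.2.1. Suppose that $(f,C)\in\mathcal F_c^s$ and $f(x)\notin\overline\Lambda$. Letting $\nu\uparrow f(x)$ in (1) gives $x\in C$. Under $\mathcal F_c^s$, therefore, a sequence whose values converge to a number outside $\overline\Lambda$ eventually lies in $C$.

To state a weaker condition, we measure how far one must move in $C$ to pass from the level $\lambda$ to the level $\lambda-t$. For $t>0$ put
$$h_\lambda(t)=\inf_{\sigma>0}\ \sup\{d(c,L(\lambda-t)\cap C):c\in C,\ |f(c)-\lambda|<\sigma\},$$
with $\sup\emptyset=0$.

**DEFINITION 2.3:** Let $\rho>0$. The problem $(f,C)$ belongs to $\mathcal Q_\rho$ if
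$$\liminf_{t\downarrow0}\frac{h_\lambda(t)^2}{t}<\frac1\rho\qquad\text{for every }\lambda\notin\overline\Lambda.\tag{2}$$

Inequality (1) gives $h_\lambda(t)\le t/\mu$ for small $t$, so $\mathcal F_c\subset\mathcal Q_\rho$ for every $\rho$. The inclusion is strict. Take $f(x,y)=y$ and $C=\{(x,x\sqrt{|x|}):|x|\le1\}$. Then $\Lambda=\{-1\}$ and $h_\lambda(t)=O(t^{2/3})$ for $\lambda\ne-1$, while (1) fails at the origin.

Daniilidis and Pang [10] obtained a Sard-type result by viewing local minimum values as discontinuities of the sublevel set map. We combine this viewpoint with the classical argument showing that one-sided discontinuities are countable.

**PROPOSITION 2.4.** *For any problem $(f,C)$, the set of $\lambda\notin\Lambda$ such that $\inf_{t>0}h_\lambda(t)>0$ is at most countable.*

PROOF: It suffices to show that, for each $r>0$, the set
$$E_r=\{\lambda\notin\Lambda:h_\lambda(t)>2r\text{ for all }t>0\}$$
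is at most countable. Suppose that $\lambda\in E_r$ is the limit of numbers $\lambda_j\in E_r$ with $\lambda_j>\lambda$. Since $h_{\lambda_j}(\lambda_j-\lambda)>2r$, there are $c_j\in C$ with
$$|f(c_j)-\lambda_j|<1/j\quad\text{and}\quad d(c_j,L(\lambda)\cap C)>2r .$$
Let $U=\bigcup_jB_r(c_j)$. Then $f>\lambda$ on $B_r(U)\cap C$, while $c_j\in U\cap C$ and $f(c_j)\to\lambda$. Hence $\lambda\in\Lambda$, a contradiction.

Each $\lambda\in E_r$ is thus the left endpoint of a nonempty open interval which misses $E_r$. These intervals are pairwise disjoint, so there are at most countably many of them. $\square$

## 3. STATIONARY SEQUENCES AND PATH REGULARITY

For $x\in X$ and $\varepsilon>0$, the normal cone of [3] is
$$N_C^\varepsilon(x)=\{w^*\in X^*:\langle w^*,c-x\rangle\le0\text{ for all }c\in C\cap B_\varepsilon(x)\}.$$
It is the normal cone at $x$ to the closed convex set
$$C_\varepsilon(x)=\overline{\operatorname{co}}\big(\{x\}\cup(C\cap B_\varepsilon(x))\big).$$

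**DEFINITION 3.1:** As in [3], a sequence $(x_n)$ is *stationary* if $d(x_n,C)\to0$ and, for some $\varepsilon>0$,
$$d(0,\partial f(x_n)+N_C^\varepsilon(x_n))\to0 .$$
It is *locally minimising* if all real cluster points of $(f(x_n))$ lie in $\overline\Lambda$, and *feasible* if it lies in $C$. We call it *tight* if there are $c_n\in C$ with $\|c_n-x_n\|\to0$ and $f(c_n)-f(x_n)\to0$.

Let $S$ be the set of real limits of $f(x_n)$ along stationary sequences. Let $S_{\rm feas}$ and $S_{\rm tight}$ be the corresponding sets for feasible and for tight stationary sequences. Then
$$S_{\rm feas}\subset S_{\rm tight}\subset S,$$
and $S_{\rm tight}=S$ if $f$ is uniformly continuous on some $B_\delta(C)$. Stationarity, feasibility and tightness pass to subsequences. Hence all stationary sequences are locally minimising exactly when $S\subset\overline\Lambda$, and similarly for the other two sets.

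Given a stationary sequence, choose $x_n^*\in\partial f(x_n)$ and $w_n^*\in N_C^\varepsilon(x_n)$ with $\eta_n=\|x_n^*+w_n^*\|\to0$. Then
$$\langle x_n^*,y-x_n\rangle\ge-\eta_n\|y-x_n\|\qquad\text{for all }y\in C_\varepsilon(x_n).\tag{3}$$

We now introduce the condition which will replace weak convexity. Let $P_\tau(x)$ be the set of $1$-Lipschitz paths $\gamma:[0,\tau]\to X$ with $\gamma(0)=x$. For $x^*\in\partial f(x)$ and $\mu,\tau>0$ put
$$g_{x,x^*}(y)=f(y)-f(x)-\langle x^*,y-x\rangle,$$
$$R_{\mu,\tau}(x,x^*)=\inf_{\gamma\in P_\tau(x)}\ \max_{0\le t\le\tau}\big[g_{x,x^*}(\gamma(t))+\mu t\big].$$
This number is nonnegative and is nondecreasing in $\tau$.

**DEFINITION 3.2:** The function $f$ is *path regular* if $R_{\mu,\tau}(x,x^*)>0$ for all $\mu,\tau>0$, $x\in X$ and $x^*\in\partial f(x)$. It is *uniformly path regular* if, for all $\mu,\tau>0$,
$$\inf\{R_{\mu,\tau}(x,x^*):x\in X,\ x^*\in\partial f(x)\}>0 .$$

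In words, $f$ cannot fall away from one of its linearisations at a steady rate along a Lipschitz path, even approximately.

For $\rho\ge0$, the function $f$ is *$\rho$-weakly convex* if
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\rho t(1-t)\|x-y\|^2$$
for all $x,y\in X$ and $t\in[0,1]$. In that case
$$\frac{f(z+tv)-f(z)}t\le f(z+v)-f(z)+\rho\|v\|^2\qquad(0<t\le1).$$
Taking $v=y-x$ and letting $z\to x$, $t\downarrow0$, we obtain in any Banach space
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\rho\|y-x\|^2\qquad\text{for all }x^*\in\partial f(x).\tag{4}$$

**PROPOSITION 3.3.** *Suppose that every $x^*\in\partial f(x)$, $x\in X$, is a Fréchet subgradient, that is, $g_{x,x^*}(y)\ge-o(\|y-x\|)$ as $y\to x$. Then $f$ is path regular. If this estimate is uniform in $(x,x^*)$, then $f$ is uniformly path regular.*

PROOF: Choose $t\in\,]0,\tau]$ such that $g_{x,x^*}(y)\ge-(\mu/2)\|y-x\|$ on $\overline B_t(x)$. Evaluating any path at time $t$ gives $R_{\mu,\tau}(x,x^*)\ge\mu t/2$. In the uniform case $t$ can be chosen independently of $(x,x^*)$. $\square$

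Thus $C^1$ functions are path regular. Weakly convex functions, and functions with a uniformly continuous derivative, are uniformly path regular.

EXAMPLE 3.4. (a) *A Lipschitz, uniformly path regular function need not be Clarke regular.* Let $f(0)=0$ and $f(x)=|x|\sin\log\log(1/|x|)$ for small $x\neq0$. Extend $f$ to a compactly supported function which is $C^1$ on $\mathbb R\setminus\{0\}$. Then $f$ is Lipschitz and $\partial f(0)=[-1,1]$. At $0$ it has neither one-sided derivatives nor Fréchet subgradients.

Suppose that $R_{\mu,\tau}(x_n,x_n^*)\to0$. Since $f'$ is uniformly continuous outside each neighbourhood of $0$, the preceding proof shows that $x_n\to0$. Passing to a subsequence and using the Arzelà–Ascoli theorem, we find $x^*\in[-1,1]$ and $\gamma\in P_\tau(0)$ with
$$f(\gamma(t))-x^*\gamma(t)\le-\mu t\qquad(0\le t\le\tau).$$
In particular $\gamma(\tau)\ne0$. So at some positive time $|\gamma|$ takes a small value $r>0$ with $\sin\log\log(1/r)=1$. The left side is then nonnegative, a contradiction.

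(b) *A smooth Lipschitz function need not be uniformly path regular.* Let $f(x)=\sin(x^2)/\sqrt{1+x^2}$ and $x_n=\sqrt{2\pi n}$. Then $f(x_n)=0$ and $f'(x_n)\ge1$. The path $t\mapsto x_n+t$ gives $R_{1,1}(x_n,f'(x_n))\le1/x_n$.

The following estimate links path regularity to error bounds. Its proof uses successive approximate projections onto sublevel sets, a device familiar from the construction of descent curves (see [11]).

**LEMMA 3.5.** *Let $A\subset X$, $c\in A$, $x\in X$, $x^*\in\partial f(x)$ and $\mu,\tau>0$. Put $r=\|c-x\|$. Let $V$ be an open ball with centre $x$ and radius greater than $r+\tau$, on which $f$ is $K$-Lipschitz. Assume that*

(a) *$\langle x^*,y-x\rangle\ge-\mu\|y-x\|$ for all $y\in A\cap V$;*

(b) *$3\mu\,d(y,L(\nu)\cap A)\le f(y)-\nu$ whenever $y\in A\cap V$ and $f(c)-2\mu\tau\le\nu<f(y)\le f(c)$.*

*Then $R_{\mu,\tau}(x,x^*)\le(3K+\mu)r$.*

PROOF: Fix $N\ge1$ and put $\delta=\tau/N$ and $\nu_i=f(c)-2\mu i\delta$. We construct points $y_0=c,y_1,\dots,y_N$ of $A$ with
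$$\|y_i-y_{i-1}\|\le\delta\quad\text{and}\quad f(y_i)\le\nu_i .$$
Suppose that $y_0,\dots,y_{i-1}$ have been found. They lie in $V$. If $f(y_{i-1})\le\nu_i$, take $y_i=y_{i-1}$. Otherwise (b) gives $d(y_{i-1},L(\nu_i)\cap A)\le2\delta/3$, and a suitable $y_i$ exists.

Write $g=g_{x,x^*}$. By (a),
$$g(y_i)\le Kr-2\mu i\delta+\mu(r+i\delta)=(K+\mu)r-\mu i\delta .$$
Let $\gamma$ be the piecewise affine path with $\gamma(i\delta)=y_i+x-c$. It belongs to $P_\tau(x)$ and stays in $V$, where $g$ is $2K$-Lipschitz. For $i\delta\le t\le(i+1)\delta$ we have $\|\gamma(t)-y_i\|\le r+\delta$, and hence
$$g(\gamma(t))+\mu t\le(3K+\mu)r+(2K+\mu)\delta .$$
Letting $N\to\infty$ completes the proof. $\square$

## 4. CONSTRAINED ASYMPTOTICAL WELL BEHAVIOUR

Following [3], a problem has a *constrained asymptotical well behaviour* if all its stationary sequences are locally minimising, that is, if $S\subset\overline\Lambda$. To obtain equivalences we allow two auxiliary variables.

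**DEFINITION 4.1:** Equip $X\times\mathbb R^2$ with the norm $\max\{\|x\|,|s|,|u|\}$, and put $F_a(x,s,u)=f(x)+as$ for $a>0$. The *problems generated by $f$* are the problems $(f,C)$ with $C\subset X$ and the problems $(F_a,D)$ with $a>0$ and $D\subset X\times\mathbb R^2$.

The symbols $L$, $\Lambda$, $h_\lambda$ and $S$ always refer to the problem under consideration. Here is our main result.

**THEOREM 4.2.** *Let $X$ be a Banach space, let $f:X\to\mathbb R$ be locally Lipschitz and let $\rho>0$.*

(i) *$f$ is path regular if and only if $S_{\rm feas}\subset\overline\Lambda$ for every problem in $\mathcal F_c$ generated by $f$.*

(ii) *$f$ is Lipschitz and uniformly path regular if and only if $S\subset\overline\Lambda$ for every problem in $\mathcal F_c$ generated by $f$.*

(iii) *$f$ is $\rho$-weakly convex if and only if $S_{\rm tight}\subset\overline\Lambda$ for every problem in $\mathcal Q_\rho$ generated by $f$.*

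(iv) *$f$ is convex if and only if $S_{\rm tight}\setminus\Lambda$ is at most countable for every problem generated by $f$.*

REMARK 4.2.1. The functions in [3, Theorem 4.4] are locally Lipschitz and weakly convex. By Remark 2.2.1, both parts of that theorem follow from (i), and also from (iii). For Lipschitz weakly convex functions, (ii) and (iii) give the conclusion of its first part with $\mathcal F_c^s$ replaced by $\mathcal F_c$, or merely by $\mathcal Q_\rho$.

The converse implications rest on the following construction.

**LEMMA 4.3.** *Let $p\in\{1,2\}$ and $\mu,\tau,K>0$, and put $\psi(t)=\mu t^p$ and $b=\psi(\tau)/2$. Let $x_n^*\in\partial f(x_n)$, $\gamma_n\in P_\tau(x_n)$ and $\theta_n\in[0,b]$ be such that $\theta_n\to0$, each $f\circ\gamma_n$ is $K$-Lipschitz, and*
$$g_{x_n,x_n^*}(\gamma_n(t))\le\theta_n-\psi(t)\qquad(0\le t\le\tau).\tag{5}$$
*Then there is a problem $(F_a,D)$ with $\min_DF_a=0$, $\Lambda=\{0\}$, $[0,b]\subset S$ and*
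$$\mu\,d(z,L(\nu)\cap D)^p\le F_a(z)-\nu\qquad\text{for }z\in D,\ 0\le\nu<F_a(z).\tag{6}$$
*If $(x_n,x_n^*)$ does not depend on $n$, one can moreover arrange that $[0,b]\subset S_{\rm feas}$.*

PROOF: Let $(q_k)$ be a sequence in $[0,b]$ which has every point of $[0,b]$ as a cluster point. Let $I=\mathbb N^2$ if $(x_n,x_n^*)$ does not depend on $n$, and $I=\{(k,k):k\in\mathbb N\}$ otherwise. Put $a=K+\psi'(\tau)$. For $(n,k)\in I$ define
$$\Gamma_{n,k}(t)=\Big(\gamma_n(t),\ \frac{q_k+\theta_n-\psi(t)-f(\gamma_n(t))}a,\ k\Big),\qquad0\le t\le\psi^{-1}(q_k+\theta_n).$$
The parameter interval is contained in $[0,\tau]$. Each arc $\Gamma_{n,k}$ is $1$-Lipschitz, and along it
$$F_a(\Gamma_{n,k}(t))=q_k+\theta_n-\psi(t)$$
decreases to $0$. Let $D$ be the closure of the union of these arcs. Then $\min_DF_a=0$.

For $t\le t'$ we have $\psi(t')-\psi(t)\ge\mu(t'-t)^p$. Following an arc down to the level $\nu$ therefore proves (6) at the points of the arcs. By continuity (6) holds on all of $D$.

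Suppose that $\lambda>0$ is a local infimum value, with associated $U$ and $\delta$. Choose $\nu\in[0,\lambda[$ and $z\in U\cap D$ with $F_a(z)-\nu<\psi(\delta)$. By (6), $B_\delta(U)\cap D$ meets $L(\nu)$, which is impossible. Thus $\Lambda=\{0\}$.

Now put
$$z_k=\Big(x_k,\frac{q_k-f(x_k)}a,k\Big),\qquad z_k^*=(x_k^*,a,0)\in\partial F_a(z_k),$$
so that $F_a(z_k)=q_k$. For $(n,k)\in I$ we have $(x_n,x_n^*)=(x_k,x_k^*)$, and (5) gives
$$\langle z_k^*,\Gamma_{n,k}(t)-z_k\rangle=\theta_n-\psi(t)-g_{x_n,x_n^*}(\gamma_n(t))\ge0 .$$
Every point of $D\cap B_1(z_k)$ is a limit of points on arcs with last coordinate $k$. Hence $-z_k^*\in N_D^1(z_k)$.

Finally, $\|\Gamma_{n,k}(0)-z_k\|=\theta_n/a$. Taking $n=k$ shows that $d(z_k,D)\to0$. So $(z_k)$ is stationary and $[0,b]\subset S$. If $I=\mathbb N^2$, letting $n\to\infty$ shows that $z_k\in D$ for every $k$. $\square$

PROOF OF THEOREM 4.2: We have $\partial F_a(x,s,u)=\partial f(x)\times\{(a,0)\}$. The linearisation error $g$ of $F_a$ therefore equals that of $f$, evaluated at the first coordinate. Since $1$-Lipschitz paths can be projected to $X$ and lifted from $X$, the two functions have the same numbers $R_{\mu,\tau}$. Lipschitz continuity, $\rho$-weak convexity and convexity also pass from $f$ to $F_a$. It is thus enough to prove the direct implications for problems $(f,C)$.

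STEP 1. *The direct implications in* (i) *and* (ii).

Let $(f,C)\in\mathcal F_c$. Suppose that $(x_n)$ is stationary and $f(x_n)\to\lambda\notin\overline\Lambda$, and take $\varepsilon$, $x_n^*$, $\eta_n$ as in (3). In case (i) the sequence is feasible and we put $c_n=x_n$. In case (ii) we choose $c_n\in C$ with $\|c_n-x_n\|\to0$. In both cases $f(c_n)\to\lambda$.

Choose $\sigma>0$ such that $J=[\lambda-2\sigma,\lambda+2\sigma]$ misses $\overline\Lambda$, and write the corresponding constant in (1) as $3\mu$. Put $\tau_0=\min\{\varepsilon/2,\sigma/(2\mu)\}$. For large $n$,
$$\eta_n\le\mu,\qquad|f(c_n)-\lambda|\le\sigma,\qquad\|c_n-x_n\|<\varepsilon/2 .$$
By (3) and (1), conditions (a) and (b) of Lemma 3.5 then hold for $A=C$ and $(x,x^*,c)=(x_n,x_n^*,c_n)$, whenever $\tau\le\tau_0$ and $V\subset B_\varepsilon(x_n)$.

In case (i), fix such an $n$. Take $V$ so small that $f$ is Lipschitz on it, and take $\tau\le\tau_0$ smaller than its radius. The lemma gives $R_{\mu,\tau}(x_n,x_n^*)=0$, contrary to path regularity.

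In case (ii), let $K$ be a Lipschitz constant of $f$ and take $V=B_\varepsilon(x_n)$. The lemma gives
$$R_{\mu,\tau_0}(x_n,x_n^*)\le(3K+\mu)\|c_n-x_n\|\to0,$$
contrary to uniform path regularity.

STEP 2. *The direct implications in* (iii) *and* (iv).

Let $f$ be $\rho$-weakly convex, where we now allow $\rho=0$. Let $(x_n)$ be a tight stationary sequence with $f(x_n)\to\lambda$. Fix $t>0$ and suppose that $h_\lambda(t)<r<\varepsilon$. By tightness and the definition of $h_\lambda$, for large $n$ there is $y_n\in L(\lambda-t)\cap C$ with $\|y_n-x_n\|<r$. From (3) and (4),
$$\lambda-t\ge f(y_n)\ge f(x_n)-\eta_nr-\rho r^2 .$$
Hence $t\le\rho r^2$.

If $\rho>0$, this shows that $h_\lambda(t)\ge\min\{\varepsilon,\sqrt{t/\rho}\}$ for all $t>0$. So the inequality in (2) fails at $\lambda$, and $\lambda\in\overline\Lambda$ when $(f,C)\in\mathcal Q_\rho$. If $\rho=0$, it shows that $h_\lambda(t)\ge\varepsilon$ for all $t>0$, and Proposition 2.4 gives (iv).

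STEP 3. *The converse in* (i).

Suppose that $R_{\mu,\tau}(x,x^*)=0$. After decreasing $\tau$, we may assume that $f$ is Lipschitz on $\overline B_\tau(x)$. A minimising sequence of paths satisfies (5) with $p=1$, $(x_n,x_n^*)=(x,x^*)$ and $0\le\theta_n\to0$. Discard finitely many terms so that $\theta_n\le b$. Lemma 4.3 then provides a problem which is in $\mathcal F_c$, by (6), and for which $]0,b]\subset S_{\rm feas}\setminus\overline\Lambda$.

STEP 4. *The converse in* (ii).

Suppose first that $f$ is Lipschitz but not uniformly path regular. Then $R_{\mu,\tau}(x_n,x_n^*)\to0$ for some $\mu,\tau$ and some $x_n^*\in\partial f(x_n)$. As in Step 3, Lemma 4.3 with $p=1$ gives a problem in $\mathcal F_c$ with $]0,b]\subset S\setminus\overline\Lambda$.

Suppose now that $f$ is not Lipschitz. There are $x_n^*\in\partial f(x_n)$ with $\|x_n^*\|\to\infty$, and hence vectors $v_n\to0$ with $\langle x_n^*,v_n\rangle=1$. Put
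$$\Delta_n=f(x_n+v_n)-f(x_n),\qquad z_n=(x_n,-f(x_n),n),\qquad z_n^*=(x_n^*,1,0).$$
Then $z_n^*\in\partial F_1(z_n)$ and $F_1(z_n)=0$. After extraction of a subsequence, one of the following cases holds for all $n$. In each we define a closed set $D=\bigcup_nD_n$.

CASE A. $|\Delta_n|\ge1/4$. Choose $t_n\in\,]0,1]$ with $|f(x_n+t_nv_n)-f(x_n)|=1/4$, and let
$$D_n=\{(x_n+t_nv_n,-f(x_n),n)\}.$$
On $D_n$ we have $\langle z_n^*,\cdot-z_n\rangle=t_n>0$. The points of $D$ are at mutual distance at least $1$, so $\Lambda=F_1(D)\subset\{-1/4,1/4\}$. The condition defining $\mathcal F_c$ is vacuous.

CASE B. $|\Delta_n|<1/4$. Let
$$D_n=\{(x_n+v_n,\ q-f(x_n+v_n),\ n):|q|\le1/4\}.$$
At the point with parameter $q$ we have $F_1=q$ and $\langle z_n^*,\cdot-z_n\rangle=1+q-\Delta_n>0$. The point with $q=\Delta_n$ is at distance $\|v_n\|$ from $z_n$. Moving down the segment $D_n$ proves (1) with $\mu=1$ for all $\nu\ge-1/4$. As in Lemma 4.3, it follows that $\Lambda=\{-1/4\}$, and the problem is in $\mathcal F_c$.

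In both cases $d(z_n,D)\to0$ and $-z_n^*\in N_D^1(z_n)$. Thus $(F_1,D)\in\mathcal F_c$ and $0\in S\setminus\overline\Lambda$.

STEP 5. *The converses in* (iii) *and* (iv).

Let $\rho\ge0$ and suppose that $f$ is not $\rho$-weakly convex. Then it is not $\mu$-weakly convex for some $\mu>\rho$. So there are $x_0\in X$ and a unit vector $v$ such that $t\mapsto f(x_0+tv)+\mu t^2$ is not convex. After subtraction of a suitable chord, this function has a local maximum at some $t_0$. With $x=x_0+t_0v$, we obtain $\beta\in\mathbb R$ and $\tau>0$ such that
$$f(x+tv)\le f(x)+\beta t-\mu t^2\qquad(|t|\le\tau).$$
In particular,
$$f^\circ(x;v)\ge\limsup_{t\downarrow0}\frac{f(x)-f(x-tv)}t\ge\beta,$$
so some $x^*\in\partial f(x)$ satisfies $\langle x^*,v\rangle\ge\beta$.

Now (5) holds with $p=2$, $\theta_n=0$, $(x_n,x_n^*)=(x,x^*)$ and $\gamma_n(t)=x+tv$, and $f$ is Lipschitz on this compact segment. Lemma 4.3 gives a problem with $\Lambda=\{0\}$ and $[0,b]\subset S_{\rm feas}$. For $\rho=0$ this proves the converse in (iv).

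For $\rho>0$, inequality (6) gives $h_\lambda(t)^2\le t/\mu$ when $0<t<\lambda$, while $h_\lambda=0$ when $\lambda<0$. Since $\mu>\rho$, the problem is in $\mathcal Q_\rho$. This proves the converse in (iii). $\square$

By (ii) and Example 3.4(b), a smooth Lipschitz function on $\mathbb R^3$ can satisfy $\mathcal F_c$ on a closed set without being well behaved, although by (i) all its feasible stationary sequences are locally minimising. The next examples show that the restrictions in (iii) and (iv) are needed.

EXAMPLE 4.4. (a) *The inequality in* (2) *must be strict.* For $f(x)=-\rho x^2$ and $C=[-1,1]$ we have $\Lambda=\{-\rho\}$ and $0\in S_{\rm feas}$. For small $t$ one has $h_0(t)^2=t/\rho$, and $h_\lambda(t)=O(t)$ at every other level outside $\Lambda$.

(b) *Tightness cannot be omitted.* Let $f(x,y)=x^2-y$ and $C=\{(n,n^2):n\ge1\}$. The function $f$ is convex and vanishes on $C$, so $\Lambda=\{0\}$ and $(f,C)\in\mathcal F_c$. Fix $t>0$ and put $z_n=(n-t/(2n),n^2)$. Then $d(z_n,C)\to0$, $f(z_n)\to-t$, and $-\nabla f(z_n)\in N_C^{1/2}(z_n)$ for large $n$. Hence $S$ contains every negative number.

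(c) *The exceptional set in* (iv) *can contain any countable set $\{\lambda_k:k\ge1\}\subset\,]0,1[$.* Let $f(x,y)=y$ on the Euclidean plane. For $k\ge1$ and $n\ge2$, let $T_{k,n}$ be the polygonal arc with successive vertices
$$(0,0),\qquad(0,(1-1/n)\lambda_k),\qquad(1/k,\lambda_k).$$
Let $C$ consist of one horizontal translate of each arc, placed at mutual distance at least $1$. For fixed $k$, the slopes $k\lambda_k/n$ of the oblique sides tend to $0$. Their midpoints therefore form a feasible stationary sequence, with $\varepsilon=1/(2k)$, and $\lambda_k\in S_{\rm feas}$.

We claim that $\Lambda=\{0\}$. Otherwise there are $\lambda,\delta>0$ and $c_j\in C$ with $f(c_j)\to\lambda$ and $f\ge\lambda$ on $C\cap B_\delta(c_j)$. Since $f$ is strictly monotone along each arc, $f(c_j)>\lambda$, and the point at height $\lambda$ on the arc through $c_j$ is at distance at least $\delta$ from $c_j$. For large $j$ these two points are thus more than $\delta/2$ apart horizontally, while their difference in height tends to $0$. Along a subsequence, the index $k$ of the arc is therefore constant and its index $n$ tends to infinity. The oblique side contains points with heights in $[\lambda,f(c_j)]$, so $\lambda_k=\lambda$. This contradicts $\lambda<f(c_j)\le\lambda_k$.

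We turn to individual problems. Here a necessary and sufficient condition is obtained by replacing $C$ in the error bound with its local convex hulls $C_\varepsilon(x)$. For $\lambda\in\mathbb R$ consider the following property.

$(E_\lambda)$ For every $\varepsilon>0$ there are $\mu,\sigma>0$ such that
$$\mu\,d\big(x,L(\nu)\cap C_\varepsilon(x)\big)\le f(x)-\nu$$
whenever $d(x,C)<\sigma$ and $\lambda-\sigma<\nu<f(x)<\lambda+\sigma$.

Let $(E_\lambda^0)$ be the same property, required only for $x\in C$.

**THEOREM 4.5.** *Let $(f,C)$ be a problem on a Banach space, with $f$ locally Lipschitz, and let $\lambda\in\mathbb R$.*

(i) *If $f$ is path regular, then $\lambda\notin S$ if and only if $(E_\lambda)$ holds.*

(ii) *If $f$ is weakly convex, then $\lambda\notin S_{\rm tight}$ if and only if $(E_\lambda^0)$ holds.*

PROOF: Suppose that $(E_\lambda)$ fails for some $\varepsilon$. Taking $\mu=1/n$ and $\sigma=1/n^2$, we find $x_n$ and $\nu_n$ such that $d(x_n,C)\to0$, $\nu_n\to\lambda$ and
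$$0<t_n:=f(x_n)-\nu_n<2/n^2,\qquad d(x_n,L(\nu_n)\cap A_n)>nt_n,$$
where $A_n=C_\varepsilon(x_n)$. Thus $f>f(x_n)-t_n$ on $M_n=A_n\cap\overline B_{nt_n}(x_n)$. Ekeland's principle gives $z_n\in M_n$ with
$$\|z_n-x_n\|\le nt_n/2<1/n,\qquad\nu_n<f(z_n)\le f(x_n),$$
which minimises $f+(2/n)\|\cdot-z_n\|$ on $M_n$, and hence locally on $A_n$. Consequently
$$d(0,\partial f(z_n)+N_{A_n}(z_n))\le2/n .$$
For large $n$ we have $C\cap B_{\varepsilon/2}(z_n)\subset A_n$, so $N_{A_n}(z_n)\subset N_C^{\varepsilon/2}(z_n)$. Therefore $(z_n)$ is stationary and $\lambda\in S$. If $(E_\lambda^0)$ fails, the points $x_n$ can be taken in $C$, and $(z_n)$ is tight. This proves necessity in both assertions.

For sufficiency, suppose that $(x_n)$ is stationary with $f(x_n)\to\lambda$, and take $\varepsilon$, $x_n^*$, $\eta_n$ as in (3).

(i) Let $3\mu$ and $\sigma$ be the constants given by $(E_\lambda)$ for $\varepsilon/2$. Fix $n$ such that
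$$\eta_n\le\mu,\qquad d(x_n,C)<\sigma/2,\qquad|f(x_n)-\lambda|<\sigma/2 .$$
Put $A=C_\varepsilon(x_n)$. Let $V$ be an open ball with centre $x_n$ and radius at most $\min\{\varepsilon,\sigma\}/2$, on which $f$ is Lipschitz. For $y\in A\cap V$ we have $d(y,C)<\sigma$ and $C_{\varepsilon/2}(y)\subset A$. Hence Lemma 3.5 applies with $c=x=x_n$, provided $\tau$ is smaller than the radius of $V$ and $2\mu\tau\le\sigma/2$. It gives $R_{\mu,\tau}(x_n,x_n^*)=0$, a contradiction.

(ii) Let $f$ be $\rho$-weakly convex and let $(x_n)$ be tight, with associated points $c_n\in C$. Let $\mu$ and $\sigma$ be given by $(E_\lambda^0)$ for $\varepsilon/2$, and fix $t\in\,]0,\sigma[$. For large $n$ we have $C_{\varepsilon/2}(c_n)\subset C_\varepsilon(x_n)$. Applying $(E_\lambda^0)$ at $c_n$ with $\nu=\lambda-t$, we obtain $y_n\in C_\varepsilon(x_n)$ with
$$f(y_n)\le\lambda-t,\qquad\limsup_n\|y_n-x_n\|\le t/\mu .$$
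By (3) and (4), $t\le\rho t^2/\mu^2$. This is false for small $t$. $\square$

REMARK 4.5.1. Since Theorem 4.5 treats each level separately, it also characterises the stronger property $S\subset\{m\}$. The distinction matters even for convex functions. For $f(x,y)=\sqrt{x^2+y^2}-y$ and $C=\mathbb R^2$, the gradient tends to $0$ at infinity along every positive level curve. Theorem 4.2(iv) then gives $\overline\Lambda=[0,+\infty[$, whereas $m=0$.

Applying Theorem 4.5 at all levels outside $\overline\Lambda$, we arrive at a characterisation which requires none of the convexity, Hilbert space or compatibility assumptions of [3, Theorem 4.7]:

*Let $f$ be locally Lipschitz and path regular on a Banach space, and bounded below on a nonempty closed set $C$. Then*
$$(f,C)\text{ has a constrained asymptotical well behaviour}\iff(E_\lambda)\text{ holds for every }\lambda\notin\overline\Lambda .$$
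*If $f$ is weakly convex and uniformly continuous on some $B_\delta(C)$, it suffices to test $(E_\lambda)$ at feasible points.*
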